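# The Error–Delay–Query Tradeoff in the Query/Hit Model for Quasi-Bernoulli Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Query/Hit (Q/H) model, Bob tests hypotheses about Alice's stream by sending patterns and learning when they next occur. This work characterizes the error probability in terms of the delay $n$ and the number of queries $K$, for adaptively chosen patterns of any length. The sources are known and quasi-Bernoulli, a class that includes Markov and hidden Markov sources with positive transition probabilities. For two hypotheses and hard budgets, the region of per-query error exponents is determined within an additive constant. For $N=n/K\ge2$, the least Bayes error is $[\Theta((\log N)^{\Lambda}/N^{\Lambda-1})]^K$, and repeating one pattern attains this order. Here $\Lambda>1$ is the largest asymptotic ratio between the log-probabilities of a word under the two sources. If the budgets hold on average and $K,N$ exceed fixed constants, the optimal errors are $\exp(-\Theta(K^{\theta}n^{1-\theta}))$ for any finite set of hypotheses, with an explicit $\theta\in(0,1)$ for each ordered pair. For two sources that are also $\psi$-mixing, and non-overlapping hits, the exact Chernoff–Stein asymptotics are found as $K,N\to\infty$. No such law holds for general ergodic sources: if queries cannot be withdrawn, the error can decay arbitrarily slowly in $K$, whatever the delay.

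## I. Introduction

A device that monitors private data often reports only when a prescribed event occurs. Shariatnasab, Rini, Shirani and Iyengar [1] formalized this kind of access as the Q/H model. Bob names a pattern, and Alice tells him when it next appears in her stream. Alice needs only a string matcher and no knowledge of the hypotheses.

The purpose of the model is to limit communication and disclosure. However, the exponent studied in [1] charges Bob only for time. The pattern length is also fixed there, so the number of messages grows linearly with the length of the stream. This leaves open how reliable a test can be when Alice speaks rarely, and which patterns Bob should then send.

We answer both questions for quasi-Bernoulli sources. A long pattern can be polynomially rarer under one source than under the other. Waiting for it without a hit then provides strong evidence at no communication cost. The strength of this evidence is governed by a worst-case ratio of log-probabilities, which takes the place of the Kullback–Leibler (KL) divergence rate.

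*Relevant Works.* The closest work is [1], which optimizes static queries of a fixed length $m$ for Markov sources of order at most $m$. Active testing originates with Chernoff [2]; see also [3]. Hayashi [4] showed that adaptivity does not improve the fixed-length exponents for two memoryless channels. Our first converse uses a change of measure of the same type, over an unbounded family of experiments with random durations. Level-triggered sampling [5] also saves messages, but its sensors compute likelihood ratios.

Hit times of typical words yield entropy estimates and tests [6], [7], whereas the optimal words here are extremal. Exponential approximations to hit times are classical [8], [9], and Lemma 2 is a variant suited to adaptive queries. The ratio in our results is a symbolic analogue of Thurston's asymmetric metric [10], [11]. Anomalous waiting times and clustering in ergodic processes were exhibited in [12], [13]. Our counterexample combines such clustering with the insertion of superstrings, an idea used for privacy in [14].

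*Contributions.* For known quasi-Bernoulli sources, Theorem 1 gives the binary error region under hard budgets within a constant gap, uniformly in both budgets. Theorem 2 gives the order of every error exponent in sequential classification under sufficiently large average budgets. Together they show that, for a fixed large enough query budget, sequential stopping turns polynomial decay of the error in $n$ into stretched-exponential decay. Theorem 3 finds the exact Type II exponent at low query rates, under $\psi$-mixing and non-overlapping hits. Theorem 4 shows that ergodicity alone guarantees no rate when queries cannot be withdrawn.

*Notation:* Logarithms are natural. A word $w$ has length $|w|$, subwords $w_i^j$ and probability $P(w)$. It is *unbordered* if no nonempty proper prefix is also a suffix, so that its occurrences cannot overlap. Positive constants $c,C$ depend only on the sources and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

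## II. Problem Formulation

### A. The Q/H Setup with Budgets

Alice observes $Z_1,Z_2,\dots$ over a finite alphabet $\mathcal Z$. The law of the stream is one of $M\ge2$ distinct stationary sources $P_1,\dots,P_M$, all known to Bob. Let $T_0=0$. At time $T_{i-1}$, Bob either announces a decision $\widehat\Omega$, or sends a pattern $w$ and a time limit $s\in\{1,2,\dots,\infty\}$. He may use earlier responses and private randomness. The waiting time is
$$\Delta=\min\{t\ge1:\ w\text{ is a suffix of }u\,Z_{T_{i-1}+1}^{T_{i-1}+t}\},$$
and $T_i=T_{i-1}+\min(\Delta,s)$. Alice reports a hit if $\Delta\le s$. Otherwise the query expires.

The word $u$ is the *head start*. Under the *restart rule* it is empty, as in the hit-time computations of [1]. Under the *overlap rule*, if the preceding query was hit, $u$ is that pattern without its first symbol; otherwise it is empty. For a fixed length this is the formal definition in [1], with hits timed at their last symbol. All results except Theorem 3 hold under both rules.

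An *$(n,K)$-test* always decides by time $n$, after at most $K$ queries. It is *patient* if its queries expire only at time $n$, so that no query is withdrawn early. A *sequential $(n,K)$-test* meets both budgets in expectation under every hypothesis. We take $1\le K\le n$ and write $N=n/K$. For $M=2$, let
$$\alpha=P_1(\widehat\Omega=2),\qquad \beta=P_2(\widehat\Omega=1).$$

### B. The Stretch of Two Sources

A stationary source is *quasi-Bernoulli* if every symbol has positive probability and, for some $C_0$ and all words $u,v$,
$$C_0^{-1}P(u)P(v)\le P(uv)\le C_0P(u)P(v).\tag{1}$$
Thus, for some $\kappa>0$,
$$\kappa^{|v|}\le P(v\mid u)\le(1-\kappa)^{|v|}.\tag{2}$$
Examples are Markov sources of any order with positive transition probabilities, and hidden Markov sources that emit every symbol and have a positive transition matrix. These examples are also *$\psi$-mixing*: $P(E\cap F)/(P(E)P(F))\to1$ as $g\to\infty$, uniformly over $s$ and non-null events $E\in\sigma(Z_1^s)$, $F\in\sigma(Z_{s+g+1}^\infty)$.

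For $i\ne j$, define the *stretch* and its reciprocal by
$$\Lambda_{ij}=\limsup_{m\to\infty}\ \max_{|w|=m}\frac{\log P_i(w)}{\log P_j(w)},\qquad \theta_{ij}=\frac1{\Lambda_{ij}}.$$
For IID sources, $\Lambda_{ij}=\max_z\log P_i(z)/\log P_j(z)$. For Markov sources with positive transition probabilities $P_j(e)$ on the edges of the de Bruijn graph,
$$\Lambda_{ij}=\max_{\text{simple cycles }\mathcal C}\ \frac{\sum_{e\in\mathcal C}\log P_i(e)}{\sum_{e\in\mathcal C}\log P_j(e)}.$$
This holds because every path splits into simple cycles and a bounded remainder.

### C. IID Binary Example

Take the example of [1], with Bernoulli parameters $1/2$ and $4/5$. Then
$$\Lambda_{12}=\frac{\log2}{\log(5/4)}\approx3.11,\qquad \Lambda_{21}=\frac{\log5}{\log2}\approx2.32.$$
Choose $m$ so that $01^m$ occurs about once in $N/\log N$ symbols under $P_2$. Under $P_1$ it then occurs about once in $(N/\log N)^{3.11}$ symbols, so $K$ hits by time $n$ are very unlikely. We show that this test is essentially optimal under hard budgets. Under average budgets, $-\log\beta$ grows much faster, approximately as $K^{0.32}n^{0.68}$.

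## III. Theoretical Analysis

The sources are quasi-Bernoulli until Theorem 4. Proofs are in the Appendix. First, the stretch controls word probabilities at every scale.

**Lemma 1.** *For $i\ne j$ we have $1<\Lambda_{ij}<\infty$, and:*

*(a) $P_i(w)\ge cP_j(w)^{\Lambda_{ij}}$ for every word $w$.*

*(b) For every $x\in(0,1]$, some unbordered $w$ has $P_j(w)\asymp x$ and $P_i(w)\asymp x^{\Lambda_{ij}}$.*

Next, waiting times are geometric up to constant factors, even far in the tail. Given an integer $r$, call a query *hot* if some continuation of $r$ symbols produces a hit, and *cold* otherwise. A cold query has $|w|>r$.

**Lemma 2.** *Let $P$ be quasi-Bernoulli and let $r$ be large enough. Each word $w$ of length $m>r$ has a rate $\rho=\rho(w)\asymp P(w)$, with $\rho\le1/(4m)$, such that the following hold conditionally on any past.*

*(a) For any head start, $P(\Delta>t)\le Ce^{-\rho t}$ for $t\ge0$, and $P(\Delta=t)\le C\rho e^{-\rho t}$ for $t>2m$.*

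*(b) For a cold query, the reverse inequalities hold with $c$ in place of $C$.*

*(c) If $P$ is $\psi$-mixing and the head start is empty, then $\rho\,\mathbb E\Delta\to1$ as $m\to\infty$, uniformly in $w$ and the past.*

We fix one $r$ for all the sources and write $\rho_j$ for the rate under $P_j$. Let $\mathcal R(N)$ be the set of $(a,b)\in[1,\infty)^2$ that satisfy at least one of
$$a+\Lambda_{12}\log b\le(\Lambda_{12}-1)\log N,\qquad b+\Lambda_{21}\log a\le(\Lambda_{21}-1)\log N.\tag{3}$$

**Theorem 1 (Hard budgets).** *For two distinct quasi-Bernoulli sources, there is a constant $G$ such that the following hold for all $1\le K\le n$ and $a,b\ge1$.*

*(i) If $(a,b)\in\mathcal R(N)$, a patient $(n,K)$-test that repeats one pattern has*
$$\alpha\le e^{-K(a-G)}\quad\text{and}\quad\beta\le e^{-K(b-G)}.$$

*(ii) If $(a,b)\notin\mathcal R(N)$, every $(n,K)$-test has*
$$\alpha\ge e^{-K(a+G)}\quad\text{or}\quad\beta\ge e^{-K(b+G)}.$$

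**Corollary 1.** *Let $\Lambda=\max(\Lambda_{12},\Lambda_{21})$, and let $P_e$ be the infimum of $(\alpha+\beta)/2$ over $(n,K)$-tests. Uniformly over $K\ge1$ and $N\ge2$,*
$$-\frac1K\log P_e=(\Lambda-1)\log N-\Lambda\log\log N+O(1).$$

*Remark 1.* The exponent per query grows like $\log N$. Adaptivity, randomization and withdrawal together improve it by at most a constant. Even one query gives vanishing error, of order $(\log n)^\Lambda/n^{\Lambda-1}$.

The next theorem treats average budgets and any finite number of hypotheses.

**Theorem 2 (Average budgets).** *Let $P_1,\dots,P_M$ be distinct quasi-Bernoulli sources.*

*(i) There is $N_0$ such that, if $K\ge4M(M-1)$ and $N\ge N_0$, one sequential $(n,K)$-test satisfies*
$$P_j(\widehat\Omega=i)\le\exp(-cK^{\theta_{ij}}n^{1-\theta_{ij}})\quad\text{for all }i\ne j.$$

*(ii) Every sequential $(n,K)$-test with $P_i(\widehat\Omega=i)\ge1/2$ satisfies*
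$$P_j(\widehat\Omega=i)\ge\exp(-CK^{\theta_{ij}}n^{1-\theta_{ij}})\quad\text{for all }j\ne i.$$

*Remark 2.* For $M=2$, eight queries on average make both errors at most $\delta$, with mean delay polynomial in $\log(1/\delta)$. The patterns and hit times then take $O(\log\log(1/\delta))$ bits on average, which also bounds the information disclosed about the stream. Patterns of bounded length need $\Omega(\log(1/\delta))$ queries, by (10) below.

To identify the leading constant, let $\mu_j(w)$ be the mean time of the first hit of $w$ under $P_j$. Define
$$\Phi(n,K)=\sup\Big\{\sum_w\frac{t_w}{\mu_2(w)}:\ t_w\ge0,\ \sum_wt_w\le n,\ \sum_w\frac{t_w}{\mu_1(w)}\le K\Big\}.\tag{4}$$

**Theorem 3 (Exact Type II exponent).** *Consider two distinct quasi-Bernoulli, $\psi$-mixing sources under the restart rule. Let $K\to\infty$ and $N\to\infty$. There are $(n,K)$-tests, each using at most two patterns, with $\alpha\to0$ and*
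$$-\log\beta\ge(1-o(1))\Phi(n,K).$$
*Conversely, sequential $(n,K)$-tests with $\alpha\to0$ have $-\log\beta\le(1+o(1))\Phi(n,K)$.*

In (4), $t_w$ is the time spent waiting for $w$. The pattern gathers evidence at rate $1/\mu_2(w)$ and uses queries at rate $1/\mu_1(w)$. In this regime the two means suffice to select queries, and the hit-time divergences estimated in [1] are not needed.

Finally, we consider general ergodic sources.

**Theorem 4 (No rate for ergodic sources).** *Let $\delta_K\in(0,1)$ be any sequence tending to zero. There are two distinct stationary ergodic binary sources for which, for all $n$ and $K$, every patient $(n,K)$-test has $\alpha+\beta\ge\delta_K$.*

A direct observer separates these sources with vanishing error, by the ergodic theorem. With any fixed number of queries, a patient Bob cannot, although he knows both laws and may use arbitrarily long patterns and deadlines.

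## IV. Q/H Testing Algorithms

All our tests use one primitive. The *batch* $(w,k,t)$ queries $w$ repeatedly until $k$ hits have occurred or $t$ symbols have passed. It is *silent* if it obtains fewer than $k$ hits.

For $|w|>r$ and $0<\epsilon\le1/2$, Lemma 2(a) gives $\mathbb E_j[e^{(1-\epsilon)\rho_j\Delta}\mid\text{past}]\le C/\epsilon$. Applying this to $k$ successive waits and using Markov's inequality,
$$P_j(\text{silent}\mid\text{past})\le(C/\epsilon)^k\,e^{-(1-\epsilon)\rho_j(w)t}.\tag{5}$$

**Algorithm 1: Hard budgets.** Suppose the first inequality in (3) holds. For the second, exchange the hypotheses.

1. Use Lemma 1(b) to choose an unbordered $w$ with $\rho_2(w)\ge2b/N$ and $P_1(w)\le C(b/N)^{\Lambda_{12}}$.
2. Run the batch $(w,K,n)$.
3. Return $1$ if it is silent, and $2$ otherwise.

A hit carries only logarithmic evidence, while silence can carry polynomial evidence. The sequential test therefore decides only on silence and otherwise starts again, in the manner of Yamamoto and Itoh [15].

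**Algorithm 2: Average budgets.** Let $R=M(M-1)$, $k=\lfloor K/(2R)\rfloor$ and $t=\lfloor n/(2R)\rfloor$. Let $\epsilon_0$ be a small constant.

1. For each $i\ne j$, choose an unbordered $w_{ij}$ with $P_i(w_{ij})\asymp\epsilon_0/N$ and $P_j(w_{ij})\asymp(\epsilon_0/N)^{\theta_{ij}}$.
2. For $i=1,\dots,M$ in turn, run the batches $(w_{ij},k,t)$ for $j\ne i$. If all $M-1$ are silent, return $i$.
3. If no decision was made, repeat Step 2.

## V. Conclusion

For quasi-Bernoulli sources, the stretch sets the exchange rate between queries and time in the Q/H model. One repeated pattern is optimal within a constant gap for binary testing under hard budgets, and sequential stopping changes the order of the error exponent. Ergodicity alone gives no guarantee for patient tests. Our constants depend on the sources. Sources with forbidden words, and hard budgets with three or more hypotheses, remain open.

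## Appendix

We use two facts from [16]. The Fine–Wilf theorem states that a word with periods $q,q'$ and length at least $q+q'-\gcd(q,q')$ has period $\gcd(q,q')$. Also, if a word is *primitive*, meaning that it is not a proper power, then its lexicographically least rotation is unbordered.

### A. Proof of Lemma 1

Write $\Lambda=\Lambda_{ij}$. By (2), $-\log P_i(w)\asymp-\log P_j(w)\asymp|w|$, so $0<\Lambda<\infty$. Put
$$g(w)=\log\frac{P_j(w)^\Lambda}{P_i(w)},\qquad g_m=\max_{|w|=m}g(w).$$
By (1), $|g(uv)-g(u)-g(v)|\le B$ for a constant $B$. Hence $|g_{m+k}-g_m-g_k|\le B$, and Fekete's lemma gives $|g_m-\gamma m|\le B$ for some $\gamma$. Since
$$\frac{\log P_i(w)}{\log P_j(w)}=\Lambda+\frac{g(w)}{-\log P_j(w)},$$
the definition of $\Lambda$ forces $\gamma=0$. Thus $g\le B$, which is (a).

If $uv$ maximizes $g$ at its length, then $g(u)\ge g(uv)-g(v)-B\ge-3B$. Take a long maximizer, and let $u$ be its shortest nonempty prefix with $P_j(u)\le x$. Then $P_j(u)\ge\kappa x$ and $P_i(u)\asymp x^\Lambda$.

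Two words that differ only in their last symbol cannot both be proper powers. Otherwise Fine–Wilf, applied to their common prefix, would make their last symbols equal. So we may change the last symbol of $u$, if necessary, and rotate to obtain an unbordered word. By (1) and (2), these operations change both probabilities by bounded factors. This proves (b).

It remains to show $\Lambda>1$. If $F$ is a shift-invariant event, (1) gives $P_i(E\cap F)\ge C_0^{-1}P_i(E)P_i(F)$ for cylinders $E$, hence for all events. Taking $E=F^c$ shows that $P_i$ is ergodic. If $\Lambda\le1$, then (a) gives $P_j\ll P_i$. A stationary law that is absolutely continuous with respect to an ergodic one equals it, which is a contradiction. ∎

### B. Proof of Lemma 2

Let $p=P(w)\le(1-\kappa)^m$, with $m$ large. In Steps 1–3 the past and the head start are empty. Let $S(t)$ be the probability that $Z_1^t$ avoids $w$, with $S(t)=1$ for all integers $t<m$.

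*Step 1: Slow decay.* We claim that for all $t$,
$$S(t)\ge(1-2C_0p)^mS(t-m)\ge\tfrac12S(t-m).\tag{6}$$
This is clear for $t<m$. If it holds before $t$, then for $i\le t$,
$$P(\Delta=i)\le C_0pS(i-m)\le2C_0pS(i-1).\tag{7}$$
Thus $S(i)\ge(1-2C_0p)S(i-1)$. Multiplying $m$ of these inequalities gives (6).

*Step 2: The rate.* Let $\nu_t$ be the law of $Z_1^t$ given that it avoids $w$. By (1) and (6), the $\nu_t$-probability of starting with a given word $v$ of length at most $m$ is at most $2C_0P(v)$. The same holds for ending with $v$.

For independent $x\sim\nu_s$ and $y\sim\nu_t$, the word $xy$ therefore contains $w$ with probability at most
$$\sum_{i=1}^{m-1}4C_0^2P(w_1^i)P(w_{i+1}^m)\le4C_0^3mp\le\tfrac12.$$
Hence
$$(2C_0)^{-1}S(s)S(t)\le S(s+t)\le C_0S(s)S(t).$$
Fekete's lemma yields $\rho\ge0$ with $S(t)\asymp e^{-\rho t}$, uniformly in $t\ge0$ and $w$.

*Step 3: Point probabilities.* Let $t>m$ and $x\sim\nu_{t-m}$. An occurrence of $w$ in $xw$ can end before $t$ only if $x$ ends in $w_1^q$ for a period $q<m$ of $w$.

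By Fine–Wilf, all periods $q\le m/2$ are multiples of the least period. The symbols $w_q$ for these periods therefore coincide. Choose a symbol $z$ different from them. By (2) and (7), $x$ ends in $z$ with probability at least $\kappa-2C_0p$, and this excludes all periods $q\le m/2$. The remaining periods have total probability at most $2C_0m(1-\kappa)^{m/2}$.

So the first occurrence in $xw$ ends at $t$ with probability at least $\kappa/2$. By (1),
$$P(\Delta=t)\ge\frac{\kappa}{2C_0}\,pS(t-m).$$
With (7), this gives $P(\Delta=t)/S(t-1)\asymp p$ for $t>m$. It follows that $\rho\asymp p$ and $P(\Delta=t)\asymp\rho e^{-\rho t}$. Also $4m\rho\le1$ for large $m$.

*Step 4: Head starts and conditioning.* Let $\Delta^0$ be the waiting time without the head start. Then $\Delta\le\Delta^0$. They differ only if there is a hit at a time $i<m$, which requires the event $E_i=\{Z_1^i=w_{m-i+1}^m\}$. This proves (a) for an empty past.

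For a cold query, only $i>r$ is possible. By (1), (2), (6) and Steps 2–3,
$$P(E_i,\Delta^0>t)\le C_0(1-\kappa)^iS(t-i)\le C(1-\kappa)^ie^{-\rho t},$$
and, for $t>2m$,
$$P(E_i,\Delta^0=t)\le C_0(1-\kappa)^iP(\Delta^0=t-i)\le C(1-\kappa)^i\rho e^{-\rho t}.$$
These constants do not depend on $r$. For large $r$, the sums over $i>r$ are at most half the lower bounds for $\Delta^0$. This proves (b) for an empty past. Conditioning on a past changes each probability by a factor of at most $C_0$.

*Step 5: Part (c).* Here $o(1)$ refers to $m\to\infty$ and is uniform in all other variables. By $\psi$-mixing, two segments of lengths $s$ and $t$, separated by $m$ symbols, both avoid $w$ with probability $(1+o(1))S(s)S(t)$. The probability that they do so while an occurrence meets the gap is at most
$$2mC_0^2p\,S(s-m)S(t-m)=o(1)\,S(s)S(t).$$
Using (6), we get $S(s+t)=(1+o(1))S(s+m+t)=(1+o(1))S(s)S(t)$. Fekete's lemma now gives $S(t)=(1+o(1))e^{-\rho t}$, so $\rho\,\mathbb E\Delta\to1$.

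Given a past, let $\Delta'$ be the end of the first occurrence that starts after $m$ new symbols. Mixing gives $\rho\,\mathbb E[\Delta'\mid\text{past}]\to1$. We have $\Delta\le\Delta'$, and they differ with probability at most $C_0mp$. The second moment of $\rho\Delta'$ is bounded by (a). Cauchy–Schwarz completes the proof. ∎

### C. Proof of Theorem 1 and Corollary 1

*Achievability.* For bounded $N$, the set $\mathcal R(N)$ is bounded, and the claim is trivial for large $G$. Otherwise assume the first inequality in (3). It implies $b/N\le N^{-1/\Lambda_{12}}$, so for large $N$ the word in Algorithm 1 exists and is longer than $r$.

By (5), $\beta\le C^Ke^{-\rho_2n/2}\le C^Ke^{-Kb}$. Since $w$ is unbordered, $K$ hits are $K$ disjoint occurrences. Hence
$$\alpha\le\binom nK(C_0P_1(w))^K\le\big(CN(b/N)^{\Lambda_{12}}\big)^K\le C^Ke^{-Ka}.$$

*Converse.* Fix a deterministic test. We build a law $V$ on transcripts, one response at a time. For each response in its support, of duration $d$, the conditional probabilities will satisfy
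$$\log\frac V{P_1}\le a+C+\frac{Cd}N,\qquad\log\frac V{P_2}\le b+C+\frac{Cd}N.\tag{8}$$
Lemma 2 holds for every past, so it also holds given the transcript.

If the query is hot, fix a continuation of $r$ symbols that produces a hit. Let $V$ give the response, hit or expiry, determined by that continuation. It has probability at least $\kappa^r$ under both sources, so (8) holds.

If the query is cold, with pattern $w$ and limit $s$, put
$$\sigma=\min(a/\rho_1,\ b/\rho_2)\ge4|w|,\qquad x_j=\rho_j\sigma.$$
Then $x_1\le a$ and $x_2\le b$, with equality in at least one. If $s\le\sigma$, let the query expire. This has $P_j$-probability at least $ce^{-x_j}$, which gives (8).

If $s>\sigma$, let $V$ report a hit at a uniform integer $d\in(\sigma/2,\sigma]$. There are at least $\sigma/4$ such integers, and all exceed $2|w|$. Lemma 2(b) gives
$$\log(V/P_j)\le C+x_j-\log x_j.\tag{9}$$
By symmetry, suppose $x_2=b$. The second inequality in (8) follows at once. By Lemma 1(a) and the failure of (3),
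$$x_1\ge c\rho_2^{\Lambda_{12}}\sigma=c\,b^{\Lambda_{12}}\sigma^{1-\Lambda_{12}}\ge c\,e^{-a}(N/\sigma)^{\Lambda_{12}-1}.$$
As $\sigma<2d$, this gives $-\log x_1\le a+C+Cd/N$. Since $x_1-\log x_1\le\max(a,1-\log x_1)$, the first inequality in (8) follows from (9).

There are at most $K$ responses, and their durations sum to at most $n=KN$. Summing (8) gives $V\le e^{K(a+C)}P_1$ and $V\le e^{K(b+C)}P_2$ on transcripts. Therefore
$$1=V(\widehat\Omega=2)+V(\widehat\Omega=1)\le e^{K(a+C)}\alpha+e^{K(b+C)}\beta.$$
This inequality is linear in $(\alpha,\beta)$, so it also holds for randomized tests. One of its two terms is at least $1/2$, which proves (ii).

*The corollary.* For large $N$, the largest $a^*$ with $(a^*,a^*)\in\mathcal R(N)$ is $(\Lambda-1)\log N-\Lambda\log\log N+O(1)$. Apply (i) at $a=b=a^*$ and (ii) at $a=b=a^*+1$. For bounded $N$, apply (ii) with $a=b$ a large constant. ∎

### D. Proof of Theorem 2

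*Achievability.* Consider the batch $(w_{ij},k,t)$, given any past. If it is not silent, at least $k-1\ge1$ occurrences lie wholly within its $t$ symbols. By Markov's inequality, this has $P_i$-probability at most
$$\frac{C_0tP_i(w_{ij})}{k-1}\le\frac1{2M}$$
for small $\epsilon_0$. So under every hypothesis, each round of Step 2 stops with conditional probability at least $1/2$. The mean number of rounds is at most two, and both budgets are met.

Under $P_j$, (5) bounds the probability that this batch is silent by $\exp(CK-cKN^{1-\theta_{ij}})$. Deciding $i$ requires that silence in some round. Thus $P_j(\widehat\Omega=i)$ is at most twice this bound, which proves (i) for large $N_0$.

*Converse.* Relabel $(i,j)$ as $(1,2)$ and write $\theta=\theta_{12}$. We enlarge Bob's transcript as follows. While a pending query is hot, reveal the next symbol and append it to the head start. Stop revealing when the query ends or first becomes cold.

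A hot query ends within $r$ symbols with probability at least $\kappa^r$. So at most $r\kappa^{-r}$ symbols are revealed per query on average. Each adds at most $\log(1/\kappa)$ to the KL divergence.

What remains of the query, if anything, is a cold query with a pattern $w$ of length $m$ and a limit $s$. Condition on the history and let $\tau=\mathbb E_1\min(\Delta,s)$. There are three kinds of response.

- A possible hit at $t\le2m$ has $P_1$-probability at most $(1-\kappa)^{t/2}$ and $P_2$-probability at least $\kappa^t$. These hits contribute at most $C$ to the divergence.
- A hit at $t>2m$ has log-likelihood ratio at most $Cm+\rho_2t$, by Lemma 2(b).
- An expiry has log-likelihood ratio at most $C+\rho_2s$.

Lemma 2 also gives $\rho_1\tau\le C$ and
$$P_1(2m<\Delta\le s)\le C\rho_1\sum_{t=1}^{s}P_1(\Delta\ge t)=C\rho_1\tau.$$
So the cold query contributes at most $C+\tau(\rho_2+Cm\rho_1)$.

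Let $t_w$ be the $P_1$-expected total time spent on cold queries for $w$. Let $D$ be the divergence between the two laws of the enlarged transcript, including Bob's randomness. The chain rule and monotone convergence give
$$D\le CK+\sum_wt_w\big(\rho_2(w)+C|w|\rho_1(w)\big),\qquad\sum_wt_w\le n,\qquad\sum_wt_w\rho_1(w)\le CK.\tag{10}$$
Lemma 1(a) gives $\rho_2\le C\rho_1^\theta$. Also $|w|\rho_1^{1-\theta}\to0$ uniformly as $|w|\to\infty$. By Hölder's inequality,
$$\sum_wt_w\rho_1(w)^\theta\le CK^\theta n^{1-\theta}.\tag{11}$$
Hence $D\le CK^\theta n^{1-\theta}$. Finally, data processing gives
$$P_1(\widehat\Omega=1)\log\frac1{P_2(\widehat\Omega=1)}\le D+\log2,\tag{12}$$
which proves (ii). ∎

### E. Proof of Theorem 3

Write $\theta=\theta_{12}$. By Lemmas 1(b) and 2, some word has $\mu_1(w)\ge N$ and $\mu_2(w)\le CN^\theta$. Taking $t_w=n$ shows that $\Phi\ge cK^\theta n^{1-\theta}$. In particular, $K=o(\Phi)$.

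Fix a small $\epsilon>0$. By Lemma 2(c), there is $m_1>r$ such that, for $|w|>m_1$ and every past,
$$\left|\frac{\mathbb E_1[\Delta\mid\text{past}]}{\mu_1(w)}-1\right|\le\frac\epsilon2,\qquad|\rho_2(w)\mu_2(w)-1|\le\epsilon,\qquad|w|\rho_1(w)\le\epsilon\rho_1(w)^\theta.$$

*Converse.* Words of length at most $m_1$ contribute $O_\epsilon(K)$ to (10). A query for a longer word lasts at most $(1+\epsilon)\mu_1(w)$ on average. So the numbers $t_w/(1+\epsilon)$, for $|w|>m_1$, are feasible in (4). By (10) and (11),
$$D\le(1+\epsilon)^2\Phi+C\epsilon\Phi+O_\epsilon(K).$$
Apply (12) and let $\epsilon\to0$.

*Achievability.* Restricted to any finite set of words, the program (4) has an optimal vertex with at most two nonzero coordinates. Take such a point with value at least $(1-\epsilon)\Phi$. Multiply it by $1-3\epsilon$, delete words of length at most $m_1$, and round down. The value is now at least $(1-4\epsilon)\Phi-O_\epsilon(K)$.

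For each remaining word, run the batch $(w,k_w,t_w)$ with
$$k_w=\lceil t_w/\mu_1(w)+\epsilon K\rceil.$$
Return $1$ exactly when all batches are silent. For large $K$ we have $\sum_wk_w\le K$, so this is an $(n,K)$-test.

Under $P_1$, consider $k_w$ successive unlimited waits for $w$, each divided by $\mu_1(w)$. Their conditional means sum to at least $t_w/\mu_1(w)+\epsilon K/2$, and their conditional variances are bounded. By Chebyshev's inequality for martingales, the batch is silent with probability at least $1-C/(\epsilon^2K)$. Thus $\alpha\to0$.

Under $P_2$, (5) gives
$$-\log\beta\ge(1-\epsilon)\sum_wt_w\rho_2(w)-K\log(C/\epsilon)\ge(1-6\epsilon)\Phi-O_\epsilon(K).$$
Let $\epsilon\to0$ sufficiently slowly. ∎

### F. Proof of Theorem 4

We couple two streams so that Bob's first $K$ hits tend to land where they agree. Replacing $\delta_K$ by $\sup_{j\ge K}\delta_j$, assume that the sequence is nonincreasing.

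*Step 1: Construction.* Take a summable sequence $\eta_k\in[(k+2)^{-2},1/4]$, $k\ge0$, to be specified. Put $h_k=k+2$ and $q_k=\lfloor h_k/\eta_k\rfloor$.

A level-$0$ pair is $(\xi0,\xi1)$, where $\xi$ is a fair bit. To form a level-$(k+1)$ pair, take independent level-$k$ pairs $(A,B)$ and $(A',B')$. Let $W$ concatenate, in a fixed order, the sixteen words $UU'$ with $U,U'$ chosen from $A,B,A',B'$. The new pair is
$$A^+=W^{2h_k}(AA')^{16(q_k-2h_k-1)}W,\qquad B^+=W^{2h_k}(BB')^{16(q_k-2h_k-1)}W.$$
Call the three parts the *header*, the *body* and the *trailer*. The header and trailer occupy a fraction at most $\min(6\eta_k,3/4)$. The lengths satisfy $L_0=2$ and $L_{k+1}=32q_kL_k$, where $q_k\le(k+2)^3$.

Let $(X,Y)$ be a level-$J$ pair. Call its aligned intervals of length $L_k$ the *$k$-blocks*. By induction, on each $k$-block $X$ and $Y$ carry words of the same level-$k$ pair. This has three consequences.

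- **(F1)** On each $(k+1)$-block, $X$ and $Y$ agree on the header and the trailer.
- **(F2)** A word of length at most $L_k$ that occurs inside a $(k+1)$-block, in either stream, also occurs in that block's $W$.
- **(F3)** The content of a given $k$-block, in either stream, is uniform over $2^{2^k}$ words, because it determines its $2^k$ fair bits.

Repeat $(X,Y)$ periodically, and start both streams just after a uniform position $s_0\in\{1,\dots,L_J\}$. This gives a stationary joint law. Take a subsequential weak limit as $J\to\infty$, and let $P_1,P_2$ be its marginals.

*Step 2: The sources are distinct and ergodic.* Each level multiplies the difference between the frequencies of ones by the fraction occupied by the body. Hence
$$P_2(1)-P_1(1)=\frac12\prod_{k\ge0}\Big(1-\frac{2h_k+1}{q_k}\Big)>0.$$

Fix a word $v$. Let $f(U)$ be its number of occurrences in $U$, divided by $|U|$. Then
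$$\big|f(A^+)-\tfrac12(f(A)+f(A'))\big|\le e_k:=6\eta_k+|v|/L_k,$$
and $\sum_ke_k<\infty$. Let $A_k$ be the first word of a level-$k$ pair. The means of $f(A_k)$ converge to some $\varphi$. The standard deviations satisfy $d_{k+1}\le d_k/\sqrt2+e_k$, so they tend to zero.

In $X$, all but a fraction $6\sum_{i\ge k}\eta_i$ of the $k$-blocks have the law of $A_k$. For every $J\ge k$, and hence under $P_1$,
$$\mathbb E|f(Z_1^t)-\varphi|\le\mathbb E|f(A_k)-\varphi|+6\sum_{i\ge k}\eta_i+\frac{|v|}{L_k}+\frac{2L_k}t.$$
Let $t\to\infty$ and then $k\to\infty$. Every word frequency converges in $L^1$ to a constant, so $P_1$ is ergodic. The same argument applies to $P_2$.

*Step 3: Parameters.* We have $\log L_k=O(k\log k)$ uniformly over the allowed sequences $(\eta_k)$. So we can choose $k^*\ge1$, independently of that sequence, with
$$\sum_{k\ge k^*}2L_{k+2}^{\,k+1}\,2^{-2^{k-1}}\le1-\sqrt{\delta_1}.\tag{13}$$
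Put $\gamma_K=-\log(1-\sqrt{\delta_K})$ and
$$\Gamma_k=\max_{K\ge1}\Big[\gamma_K-\tfrac14\max(k-K-k^*,0)\Big].$$
This sequence decreases to zero in steps of at most $1/4$. Hence $\eta_k=\max\{\Gamma_k-\Gamma_{k+1},(k+2)^{-2}\}$ is allowed, and
$$\sum_{k\ge K+k^*}\eta_k\ge\gamma_K\quad\text{for all }K.\tag{14}$$

*Step 4: A good event.* Fix a deterministic patient $(n,K)$-test and a large $J$. Let $\mathcal I=\{K+k^*,\dots,J-2\}$. Consider the following events.

- **(E1)** $s_0+n\le L_J$, and for some $k\in\mathcal I$, $s_0$ lies in the first $h_k$ copies of $W$ in its $(k+1)$-block.
- **(E2)** For each $k\in\mathcal I$, no pattern longer than $L_k$ that the test could send before time $L_{k+2}$ occurs in the first $L_{k+2}$ symbols of either stream.

The header conditions in (E1) concern different digits of $s_0$. They are independent and have probabilities $h_k/q_k\ge\eta_k$. By (14), (E1) has probability at least $\sqrt{\delta_K}-o(1)$ as $J\to\infty$.

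Over all possible histories, the test can send at most $L_{k+2}^K$ patterns before time $L_{k+2}$. An occurrence longer than $L_k$ covers a whole $(k-1)$-block. By (F3), it has probability at most $2^{-2^{k-1}}$ at any given position. A union bound and (13) show that (E2) has probability at least $\sqrt{\delta_1}$, given any $s_0$. So both events hold with probability at least $\delta_K-o(1)$.

*Step 5: On the good event the transcripts agree.* We prove the following by induction on $i\le K$, for as long as the test continues. The first $i$ hits coincide, at positions $s_1,\dots,s_i$. Moreover, for some $k_i\in\mathcal I$, the position $s_i$ shares a $(k_i+2)$-block with $s_0$ and lies in the first $h_{k_i}+i$ copies of $W$ in its $(k_i+1)$-block. For $i=0$ this is (E1).

Let $i<K$, and let $w$ be the next pattern, which is the same for both streams. If neither stream is hit by the deadline, the transcripts agree. Otherwise let $s$ be the first position at which either is hit. Let $k\ge k_i$ be least such that $s$ and $s_0$ share a $(k+2)$-block. Then $k\in\mathcal I$ and $s-s_0<L_{k+2}$, so (E2) gives $|w|\le L_k$.

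Let $\mathcal B$ be the $(k+1)$-block containing $s$. Either $\mathcal B$ starts after $s_i$, or it contains $s_i$. In the latter case $k=k_i$, since otherwise $\mathcal B$ would also contain $s_0$, contradicting the minimality of $k$. In both cases, the header of $\mathcal B$ has a copy of $W$ that lies entirely after $s_i$ and has index at most $h_k+i+1\le2h_k$.

If the occurrence ending at $s$ lies inside $\mathcal B$, then by (F2) $w$ also occurs in that copy of $W$. So $s$ is no later than the end of the copy, and the occurrence lies in the header. If instead the occurrence crosses the left end of $\mathcal B$, it lies within the preceding trailer and the first copy of $W$ in $\mathcal B$.

In either case, (F1) shows that the occurrence is common to both streams. The induction continues with $s_{i+1}=s$ and $k_{i+1}=k$.

*Step 6: Conclusion.* Agreement of the transcripts depends only on the first $n$ symbols of the two streams. It therefore has probability at least $\delta_K$ in the limiting coupling. When the transcripts agree, the decision is wrong under one of the hypotheses, so $\alpha+\beta\ge\delta_K$. Averaging over Bob's randomness extends this to randomized tests. ∎
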